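\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}

\title{No Midcost Democracy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can intermediate voting costs turn an election into a coin toss, when high and low costs cannot? Gersbach, Schichl, and Tejada (2025) obtained this pattern by classifying the type-symmetric equilibria of a Poisson voting game with partisan and non-partisan voters. Their classification holds for fixed population shares and a large electorate in which the majority's partisans do not outnumber the minority's supporters. We give a short, self-contained proof of their theorem. All equilibria lie on one path, and the cost that sustains a point of this path is single-peaked. The four cost thresholds are the values of this function at the two ends and the two corners of the path, and the five cost regimes can be read off its graph. No theory of special functions is needed.

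\medskip
\noindent\textbf{Keywords:} costly voting; Poisson games; pivot probabilities

\noindent\textbf{JEL Classification:} C72; D72
\end{abstract}

\section{Introduction}

Making it cheaper to vote does not always help the majority. \citet{GST}, henceforth GST, show this for a society that chooses between a majority alternative $A$ and a minority alternative $B$. Partisan citizens always vote, while the others weigh a common cost against the chance of being pivotal. Suppose that the population shares are fixed, the electorate is large, and the partisans of $A$ do not outnumber the supporters of $B$. The main theorem of GST (their Theorem~4) then divides the costs into five regimes and lists the type-symmetric equilibria in each. In exactly one regime, an intermediate one, there is an equilibrium in which $A$ does not lead in expected votes.

The original proof, which is the only one we know, treats the types of equilibria one at a time. It reduces fourfold sums to hypergeometric functions. It then uses the differential equations of these functions, two-term asymptotic expansions of Bessel functions, and an inductive lemma on power series. We prove the whole theorem without these tools.

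The argument has three steps. First, we derive four properties of the gain from voting, using the Poisson series and its generating function. Second, we show that all equilibria lie on one path and, apart from the path's two ends, are the solutions of a single equation $C(t)=c$, where $c$ is the cost. Third, we observe that $C$ is single-peaked, so the solutions can be counted by inspection. The proof also shows that all four thresholds decrease in the population size throughout its range. For the two lower thresholds, GST prove this for large populations.

Several ingredients are known. The framework is that of \citet{Myerson98}, and the asymptotic formula in Lemma~\ref{le:h}(iv) is the pivot formula of \citet{Myerson00}. The fact that the trailing side gains more from voting is the familiar underdog principle; see \citet{KM}, who also extract pivot probabilities from generating functions. Our integral formula is the distribution of \citet{Skellam}, written with the classical integral for Bessel functions \citep{Watson}. We prove each of these facts where we need it. From GST we keep two ideas: comparing the gains of the two groups, and exploiting a sign change in the coefficients of a power series. We treat the latter by the standard argument for Descartes' rule with one sign change \citep[Part~V]{PS}.

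Counting equilibria through the shape of a pivot probability is the approach of \citet{NP} to the game of \citet{PR}. In related Poisson games, equilibria with equal expected turnout appear in \citet{AP}, and equilibria in which only the trailing side is mobilized appear in \citet{GMT}. Our contribution is the reduction of all of GST's equilibrium types to one function, together with one inequality that gives the monotonicity of all four thresholds.

Section~\ref{sec:model} recalls the game, and Section~\ref{sec:tools} contains the first two steps. Section~\ref{sec:analysis} completes the proof of the theorem, and Section~\ref{sec:conclusion} offers closing remarks. The only lemma is proved in the appendix.

\section{Model}\label{sec:model}

\subsection{The Set-up}

Citizens regard the size of the electorate as a Poisson variable with mean $N>0$. A citizen supports $A$ with probability $p_A\in(\frac12,1)$ and $B$ with probability $p_B=1-p_A$. Independently, she is a partisan with probability $p\in(0,1)$. The expected numbers of supporters and of partisans are
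\[
n_A=Np_A,\qquad n_B=Np_B,\qquad x_A=pn_A,\qquad x_B=pn_B .
\]
Partisans always vote for the alternative they support. A non-partisan either does so, at cost $c>0$, or abstains. She receives $1$ if her alternative is chosen and $0$ otherwise. The alternative with more votes is chosen, and a fair coin breaks ties.

In a type-symmetric profile, the non-partisan supporters of $A$ and $B$ vote with probabilities $\alpha_A$ and $\alpha_B$. We identify such a profile with the expected vote totals
\[
a=x_A+\alpha_A(n_A-x_A)\in[x_A,n_A],\qquad
b=x_B+\alpha_B(n_B-x_B)\in[x_B,n_B].
\]
Each player perceives the numbers of other votes for $A$ and $B$ as independent Poisson variables $X$ and $Y$ with means $a$ and $b$.

\subsection{Equilibrium Conditions and Types of Equilibria}

An additional vote for $B$ raises the probability that $B$ is chosen by $\frac12$ if $X-Y\in\{0,1\}$, and has no effect otherwise. With $P_a(j)=e^{-a}a^j/j!$, a $B$-supporter's gain from voting is therefore
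\begin{equation}\label{eq:h}
h(a,b):=\tfrac12\,\mathbb P\bigl(X-Y\in\{0,1\}\bigr)
=\tfrac12\,e^{-b}\sum_{j\ge0}\bigl(P_a(j)+P_a(j+1)\bigr)\frac{b^j}{j!}.
\end{equation}
By symmetry, an $A$-supporter's gain is $h(b,a)$.\footnote{This is the function $h$ of GST. By the series that define ${}_0F_1$, $I_0$, and $I_1$, equation~\eqref{eq:h} reads $h(a,b)=\frac12\bigl({}_0F_1(;1,ab)+a\,{}_0F_1'(;1,ab)\bigr)e^{-a-b}$, and $h(t,t)=\frac12g(2t)$ for their function $g(z)=(I_0(z)+I_1(z))e^{-z}$. We use this only to match notation.} Hence $(a,b)$ is a type-symmetric equilibrium (simply \emph{equilibrium} below) if and only if
\begin{align}
h(b,a)>c&\ \Rightarrow\ a=n_A, & h(b,a)<c&\ \Rightarrow\ a=x_A, \tag{A}\label{eq:A}\\
h(a,b)>c&\ \Rightarrow\ b=n_B, & h(a,b)<c&\ \Rightarrow\ b=x_B. \tag{B}\label{eq:B}
\end{align}
A group is \emph{indifferent} if its gain equals $c$. Using the names introduced by GST, we call an equilibrium
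\begin{itemize}
\item \emph{coin-toss} if both groups are indifferent;
\item \emph{partial absenteeism} if $\alpha_A=0$ and only the $B$-supporters are indifferent;
\item \emph{partial saturation} if $\alpha_B=1$ and only the $A$-supporters are indifferent;
\item \emph{no-queue} if $\alpha_A=\alpha_B=0$, and \emph{all-swipe} if $\alpha_A=\alpha_B=1$.
\end{itemize}
These families meet when $c$ equals one of the four thresholds defined below, and our wording assigns the borderline profiles as GST's Theorem~4 counts them. In particular, the coin-toss equilibria will be the fully mixed equilibria and the endpoints of that family.

\subsection{The winning party}

As in GST, we say that $A$ \emph{wins} if $a>b$. This refers to expected votes, so $B$ may still prevail in the realized count.

\section{Mathematical Tools and Simplifications}\label{sec:tools}

\subsection{Mathematical Tools}

The following lemma contains everything we need to know about $h$.

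\begin{lem}\label{le:h}
Let $a,b>0$.
\begin{enumerate}
\item[(i)] The difference $h(a,b)-h(b,a)$ has the sign of $a-b$.
\item[(ii)] There is $b^*(a)\in[0,a)$ such that $h(a,\cdot)$ is strictly increasing to the left of $b^*(a)$ and strictly decreasing to its right.
\item[(iii)] The function $s\mapsto h(sa,sb)$ is strictly decreasing on $(0,\infty)$.
\item[(iv)] As $s\to\infty$,
\[
h(sa,sb)\sim\frac{1+\sqrt{a/b}}{4(ab)^{1/4}\sqrt{\pi s}}\;e^{-s(\sqrt a-\sqrt b)^2}.
\]
\end{enumerate}
\end{lem}

\subsection{Simplifying the Equilibrium Conditions}

Suppose that $x_A\le n_B$, so that $x_B<x_A\le n_B<n_A$. Consider the path of profiles
\[
(x_A,x_B)\ \longrightarrow\ (x_A,x_A)\ \longrightarrow\ (n_B,n_B)\ \longrightarrow\ (n_A,n_B).
\]
On the first segment, $B$ catches up with the partisans of $A$. On the second, both sides grow together until $B$ runs out of supporters. On the third, $A$ pulls ahead. We parametrize the path by $\gamma$ and attach a cost $C$ to each of its points:
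\[
\gamma(t)=\begin{cases}(x_A,t)\\ (t,t)\\ (t,n_B)\end{cases}
\qquad
C(t)=\begin{cases}
h(x_A,t)&\qquad\text{if } x_B\le t<x_A,\\
h(t,t)&\qquad\text{if } x_A\le t\le n_B,\\
h(n_B,t)&\qquad\text{if } n_B<t\le n_A.
\end{cases}
\]
The map $\gamma$ is one-to-one, and $C$ is continuous.

\begin{pr}\label{pr:path}
Let $x_A\le n_B$. The equilibria are exactly
\begin{itemize}
\item the profiles $\gamma(t)$ with $C(t)=c$;
\item the no-queue profile $\gamma(x_B)$, if $c\ge C(x_B)$;
\item the all-swipe profile $\gamma(n_A)$, if $c\le C(n_A)$.
\end{itemize}
A solution of $C(t)=c$ gives a partial absenteeism equilibrium if $t<x_A$, a coin-toss equilibrium if $x_A\le t\le n_B$, and a partial saturation equilibrium if $t>n_B$.
\end{pr}

\begin{proof}
Let $(a,b)$ be an equilibrium. If $a>b$, then $h(a,b)>h(b,a)$ by Lemma~\ref{le:h}(i). Thus $h(a,b)>c$ or $h(b,a)<c$, which forces $b=n_B$ or $a=x_A$. In the same way, $a<b$ would force $a=n_A$ or $b=x_B$, and either of these implies $a>b$. So $a=x_A>b$, or $a=b$, or $a>b=n_B$. These are the three segments of the path. It remains to check \eqref{eq:A} and \eqref{eq:B} at $(a,b)=\gamma(t)$.

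If $t<x_A$, then $b<n_B$. Hence \eqref{eq:B} says that $C(t)=c$, or that $t=x_B$ and $C(t)\le c$. In both cases the gain of $A$-supporters, being smaller than $C(t)$, is below $c$. So \eqref{eq:A} holds.

If $x_A\le t\le n_B$, both gains equal $C(t)$. Since $a<n_A$ and $b>x_B$, the two conditions hold together if and only if $C(t)=c$.

If $t>n_B$, then $a>x_A$. Hence \eqref{eq:A} says that $C(t)=c$, or that $t=n_A$ and $C(t)\ge c$. In both cases the gain of $B$-supporters, being larger than $C(t)$, is above $c$. So \eqref{eq:B} holds.
\end{proof}

\section{Equilibrium Analysis}\label{sec:analysis}

\subsection{The cost along the path}

By Proposition~\ref{pr:path}, counting equilibria only requires the shape of $C$.

\begin{pr}\label{pr:peak}
Let $x_A\le n_B$. There is $t^*\in[x_B,x_A)$ such that $C$ is strictly increasing on $[x_B,t^*]$ and strictly decreasing on $[t^*,n_A]$.
\end{pr}

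\begin{proof}
Take $t^*=\max\{x_B,b^*(x_A)\}$. On $[x_B,x_A]$, the claim is Lemma~\ref{le:h}(ii). On $[x_A,n_B]$, it is Lemma~\ref{le:h}(iii) with $a=b=1$. On $[n_B,n_A]$, it is Lemma~\ref{le:h}(ii) again, because $b^*(n_B)<n_B$.
\end{proof}

\subsection{Summary}

The four thresholds of GST are
\[
c_1=h(x_A,x_A),\qquad c_2=h(n_B,n_B),\qquad c_3=h(x_A,x_B),\qquad c_4=h(n_B,n_A).
\]
They write the first two as $\frac12g(2Npp_A)$ and $\frac12g(2N(1-p_A))$. We can now prove their Theorem~4.

\begin{theorem}\label{th:main}
Fix $0<p<1$ and $\frac12<p_A<1$, and let $\delta=1-2\sqrt{p_Ap_B}>0$.
\begin{enumerate}
\item[(a)] Each threshold is strictly decreasing in $N$ on $(0,\infty)$. There are constants $K_3,K_4>0$ such that, as $N\to\infty$,
\[
c_1\sim\frac1{\sqrt{4\pi pp_AN}},\quad
c_2\sim\frac1{\sqrt{4\pi p_BN}},\quad
c_3\sim\frac{K_3\,e^{-p\delta N}}{\sqrt N},\quad
c_4\sim\frac{K_4\,e^{-\delta N}}{\sqrt N}.
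\]
\item[(b)] For every $N$, we have $c_3>h(x_B,x_A)>c_4$. There is $N_0$ such that $\min\{c_1,c_2\}>c_3$ for all $N>N_0$.
\item[(c)] Let $N>N_0$ and $x_A\le n_B$. Then $c_1\ge c_2>c_3>c_4$, with $c_1=c_2$ only if $x_A=n_B$. There is $c^*>c_1$ such that the complete list of equilibria is as follows.
\begin{enumerate}
\item[1.] If $c>c_1$: the no-queue equilibrium and two, one, or no partial absenteeism equilibria, according as $c<c^*$, $c=c^*$, or $c>c^*$.
\item[2.] If $c_2\le c\le c_1$: the no-queue equilibrium, one partial absenteeism equilibrium, and one coin-toss equilibrium.
\item[3.] If $c_3\le c<c_2$: the no-queue equilibrium, one partial absenteeism equilibrium, and one partial saturation equilibrium. The first two coincide at $c=c_3$.
\item[4.] If $c_4\le c<c_3$: one partial saturation equilibrium. At $c=c_4$, it is the all-swipe equilibrium.
\item[5.] If $c<c_4$: the all-swipe equilibrium.
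\end{enumerate}
The expected vote totals are equal in the coin-toss equilibrium, and $A$ wins in every other equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each threshold has the form $h(Nu,Nv)$ with fixed $u,v>0$. Apply Lemma~\ref{le:h}(iii) and (iv), noting that $(\sqrt{p_A}-\sqrt{p_B})^2=\delta$.

(b) The first inequality is Lemma~\ref{le:h}(i). The second is Lemma~\ref{le:h}(iii), since $(x_B,x_A)=p\,(n_B,n_A)$. The existence of $N_0$ follows from (a).

(c) The values of $C$ at $x_B,x_A,n_B,n_A$ are $c_3,c_1,c_2,c_4$, respectively. Proposition~\ref{pr:peak} and (b) give the order of the thresholds, as well as $c^*:=C(t^*)>c_1$. By continuity and Proposition~\ref{pr:peak}, $C$ maps each interval in the first column below bijectively onto the interval next to it.
\[
\begin{array}{llll}
\hline
t & C(t) & \text{type of equilibrium} & \text{expected votes}\\
\hline
{[x_B,t^*]} & [c_3,c^*] & \text{partial absenteeism} & a>b\\
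(t^*,x_A) & (c_1,c^*) & \text{partial absenteeism} & a>b\\
{[x_A,n_B]} & [c_2,c_1] & \text{coin-toss} & a=b\\
(n_B,n_A] & [c_4,c_2) & \text{partial saturation} & a>b\\
\hline
\end{array}
\]
By Proposition~\ref{pr:path}, each row whose second interval contains $c$ contributes exactly one equilibrium. The only further equilibria are the no-queue equilibrium for $c\ge c_3$ and the all-swipe equilibrium for $c\le c_4$, both of which have $a>b$. At $c=c_3$ and $c=c_4$, respectively, these are the endpoints $t=x_B$ and $t=n_A$ already in the table. This is the stated list.
\end{proof}

Two details differ from the wording in GST. Their hypothesis $x_A>\sqrt2$ is not needed separately. Also, they list the cost $c=c_3$ under both cases 3 and 4. The assertion of their case~4, that there is exactly one partial saturation equilibrium, holds at this cost by our case~3.

\section{Conclusion}\label{sec:conclusion}

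The path explains why coin-toss equilibria require intermediate costs. For an expected tie, each side must cast at least $x_A$ votes, because the partisans of $A$ always vote. Each side can cast at most $n_B$ votes, because $B$ has no more supporters. The gain from voting in a tied election falls with turnout, so these two bounds on turnout become the bounds $c_1$ and $c_2$ on the cost.

Propositions~\ref{pr:path} and~\ref{pr:peak} hold for every population size, provided that $x_A\le n_B$. In the classification, a large electorate serves only to place $c_3$ below $c_2$.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:h}]
Put $q_k=\mathbb P(X-Y=k)$, $r=\sqrt{a/b}$, and
\[
D(\theta)=a+b-2\sqrt{ab}\cos\theta\ \ge 0,\qquad w(\theta)=1+r\cos\theta .
\]
The generating function $\sum_{k\in\mathbb Z}q_kz^k=e^{a(z-1)+b(1/z-1)}$ converges absolutely for $z\ne0$ and equals $e^{-D(\theta)}$ at $z=e^{i\theta}/r$. Taking Fourier coefficients gives
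\begin{equation}\label{eq:q}
q_k=\frac{r^k}{\pi}\int_0^\pi\cos(k\theta)\,e^{-D}\,d\theta .
\end{equation}
Scaling $(a,b)$ by $s>0$ leaves $r$ unchanged and multiplies $D$ by $s$. Since $2h(a,b)=q_0+q_1$, we obtain
\begin{equation}\label{eq:int}
h(sa,sb)=\frac1{2\pi}\int_0^\pi w\,e^{-sD}\,d\theta .
\end{equation}

\medskip\noindent
(i) By \eqref{eq:q}, $2h(a,b)-2h(b,a)=q_1-q_{-1}=(1-b/a)\,q_1$, and $q_1>0$.

\medskip\noindent
(ii) Differentiating \eqref{eq:h} gives
\[
2\,\frac{\partial h}{\partial b}(a,b)=q_2-q_0=e^{-b}\sum_{j\ge0}d_jb^j,
\qquad
d_j=\frac{P_a(j)}{j!}\left(\frac{a^2}{(j+1)(j+2)}-1\right).
\]
There is $m\ge0$ such that $d_j\ge0$ for $j<m$ and $d_j<0$ for $j\ge m$. Every term of $\sum_jd_jb^{j-m}$ is then non-increasing in $b>0$, and the terms with $j>m$ are strictly decreasing. So $\partial h/\partial b$ has the sign of a continuous, strictly decreasing function of $b$. This sign is negative at $b=a$, where $r=1$ and \eqref{eq:q} gives $q_2<q_0$. Let $b^*(a)$ be the zero of that function, or $0$ if it has none.

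\medskip\noindent
(iii) We have $D=a+3b-2bw$, and $we^{2sbw}\ge w$ whatever the sign of $w$. Hence $we^{-sD}\ge we^{-s(a+3b)}$. Multiplying by $D\ge0$ and using \eqref{eq:int}, we find
\[
-\frac{d}{ds}h(sa,sb)=\frac1{2\pi}\int_0^\pi Dw\,e^{-sD}\,d\theta
\ \ge\ \frac{e^{-s(a+3b)}}{2\pi}\int_0^\pi Dw\,d\theta .
\]
The last integral equals $\pi(a+b)-\pi r\sqrt{ab}=\pi b>0$.

\medskip\noindent
(iv) Write $D=(\sqrt a-\sqrt b)^2+2\sqrt{ab}\,(1-\cos\theta)$ and substitute $\theta=u/\sqrt s$ in \eqref{eq:int}:
\[
\sqrt s\,e^{s(\sqrt a-\sqrt b)^2}h(sa,sb)
=\frac1{2\pi}\int_0^{\pi\sqrt s}w(u/\sqrt s)\,e^{-2\sqrt{ab}\,s\,(1-\cos(u/\sqrt s))}\,du .
\]
Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[0,\pi]$, the integrand is at most $(1+r)e^{-4\sqrt{ab}\,u^2/\pi^2}$ in absolute value. By dominated convergence, the right-hand side tends to
\[
\frac{1+r}{2\pi}\int_0^\infty e^{-\sqrt{ab}\,u^2}\,du=\frac{1+r}{4(ab)^{1/4}\sqrt\pi}.\qedhere
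\]
\end{proof}

\end{document}
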